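\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{remark*}{Remark}

\def\P{\mathrm{P}}
\def\E{\mathrm{E}}
\def\eps{\varepsilon}

\begin{document}

\title{A Kosterlitz--Thouless transition in an infinite server queueing system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the loss of stability in a queue with renewal arrivals and infinitely many exponential servers of finite total capacity, where each customer takes the fastest idle server. Suppose that the ratio of consecutive service rates tends to $\gamma\in(0,1)$. We prove that the stability region is closed: at the critical arrival rate $\lambda_c$ the system is positive recurrent and the expected delay is finite, while at any higher rate the number of customers grows linearly. If the rates are eventually geometric and the inter-arrival time has a finite third moment, the transition is of Berezinskii--Kosterlitz--Thouless type. The expected delay reaches its finite maximum with a square-root singularity, and the critical utilization of server $n$ is asymptotic to an explicit multiple of $n^{-2}$. Just above $\lambda_c$ the growth rate is within constant factors of $\exp(-K/\sqrt{\lambda-\lambda_c})$. For these classes of allocations the results settle the stability questions raised by Hassin and Ravner.
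\end{abstract}

\section{Introduction}\label{sec:intro}

We ask how a service system becomes unstable when its finite capacity is split among infinitely many servers. The service rates are $\mu_1\geq\mu_2\geq\cdots$, with sum $\mu<\infty$. Customers arrive at rate $\lambda$, take the fastest idle server, and stay there until they are served. Hassin and Ravner \cite{HR} introduced this model in order to find good capacity allocations, and their analysis points to allocations with a geometric tail. They also noticed that $\lambda<\mu$ does not guarantee stability, because a fast server can stand idle while a slow one works.

The main quantity in \cite{HR} is $\ell=\lim p_n/p_{n-1}$, where $p_n$ is the probability that an arrival finds the first $n$ servers busy. That paper leaves the following questions open. When is the system positive recurrent? Is $\ell<1$ equivalent to finite expected delay? Is the borderline case, where $\mu_n$ is of order $\ell^n$, null recurrent? Is the abrupt rise of $\ell$ seen in the computations a true discontinuity?

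Our first result, Theorem \ref{thm:stability}, answers these questions for every renewal input and every allocation with $\mu_{n+1}/\mu_n\to\gamma\in(0,1)$. There is a critical rate $\lambda_c\in(0,\mu)$. For $\lambda\leq\lambda_c$, \emph{including $\lambda_c$ itself}, the system is positive recurrent and the expected delay $\E S$ is finite. For $\lambda>\lambda_c$ a fraction $p(\lambda)>0$ of the arrivals accumulates in the system. Null recurrence never occurs, and at $\lambda_c$ the limit $\ell$ jumps from exactly $\gamma$ to $1$. Exponential decay of the rates matters here: if $\gamma=1$ the delay diverges at the boundary in the usual way.

Our main result, Theorem \ref{thm:main}, determines the behaviour on both sides of the threshold. It assumes that all but finitely many rates form a geometric sequence and that the inter-arrival time has a finite third moment. There are then a constant $A>0$ and an explicit constant $\Gamma=\Gamma(\gamma)$ such that
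\begin{align*}
\E S(\lambda_c)-\E S(\lambda)&\sim\frac{\Gamma A}{\lambda_c}\sqrt{\lambda_c-\lambda}, && \lambda\uparrow\lambda_c,\\
p(\lambda)&\asymp\exp\left(-\frac{2\pi\log(1/\gamma)}{A\sqrt{\lambda-\lambda_c}}\right), && \lambda\downarrow\lambda_c.
\end{align*}
At $\lambda_c$ server $n$ is busy for a fraction $(2\Gamma+o(1))/n^2$ of the time, whatever the arrival distribution and the first few rates.

It is useful to compare this with the M/M/1 queue. There the delay diverges as $\lambda\uparrow\lambda_c$, the critical system is null recurrent, and the backlog of an overloaded system grows at rate $\lambda-\lambda_c$. In the present system the expected delay is bounded over the whole stability region. Moreover, a slightly overloaded system that starts empty keeps a bounded mean population for a number of arrivals that is exponential in $1/\sqrt{\lambda-\lambda_c}$.

The literature on ordered entry deals mainly with finitely many servers. The overflow recursion that we start from is classical; see \cite{T} for identical servers and \cite{TN,Y} for heterogeneous ones. The choice and ordering of the rates are studied in \cite{TN,NE,Y,SY}. Infinitely many identical ranked servers are treated in \cite{N,CKS}, where the capacity is infinite and stability is automatic. We know of no earlier analysis of the threshold in the model of \cite{HR}.

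An essential singularity of the above form, together with a universal jump, characterizes the Berezinskii--Kosterlitz--Thouless transition of statistical physics \cite{K,NK}. Derrida and Retaux \cite{DR} predicted such a singularity for a recursive model of depinning. Its exponent was established in \cite{C}, and a solvable continuous-time version was analysed in \cite{HMP}. The closest work to ours in method is that of Alsmeyer, Hu and Mallein \cite{AHM}. For the planar recursion $x^+=x+y$, $y^+=y\Psi(x^+)$ they prove the critical asymptotics $x_n\sim-2/n$, $y_n\sim2/n^2$, and the essential singularity on the logarithmic scale. The flow $x'=y$, $y'=xy$ and its first integral $y-x^2/2$ come from this line of work. We show that the same flow governs the overflow recursion, which acts on a space of functions and has no evident two-parameter solution. We also show that varying $\lambda$ crosses the critical orbit at non-zero speed, and we compute the passage time near the critical point with bounded error.

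\paragraph{Paper outline:}
Section \ref{sec:model} defines the model and collects the basic formulas. Section \ref{sec:stability} determines the stability region. In Section \ref{sec:geometric} we rescale the overflow recursion for geometric tails and study its critical orbit. Section \ref{sec:transition} contains the main theorem and its proof, and Section \ref{sec:discussion} concludes.

\section{Model}\label{sec:model}

Inter-arrival times are independent and distributed as $T/\lambda$, where $T>0$ and $\E T=1$. The law of $T$ is fixed and $\lambda>0$ varies. Server $n$ is exponential with rate $\mu_n>0$, the rates are non-increasing, and
\[
r_n:=\sum_{i>n}\mu_i,\qquad r_0=\mu<\infty.
\]
An arrival joins the idle server of lowest index. The set of busy servers seen by successive arrivals is a Markov chain on the finite subsets of $\mathbb N$. It is irreducible, since between two arrivals any subset of the busy servers may finish. Recurrence and transience refer to this chain. We write $N_k$ for the number of customers found by arrival $k+1$ in a system that starts empty.

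The first $n$ servers form a loss system whose overflow stream is a renewal process. Let $p_n$ be its stationary blocking probability, with $p_0=1$, and let $L_n$ be the Laplace--Stieltjes transform of the time between overflows. Thus $L_0(s)=\E e^{-sT/\lambda}$. We use the following known formulas (see \cite{TN,Y} and \cite[Section 2]{HR}):
\begin{gather}
L_n(s)=\frac{L_{n-1}(s+\mu_n)}{1-L_{n-1}(s)+L_{n-1}(s+\mu_n)},\label{eq:L}\\
p_n=\ell_np_{n-1},\qquad \ell_n:=L_{n-1}(\mu_n),\qquad -L_n'(0)=\frac1{\lambda p_n}.\label{eq:p}
\end{gather}
No other result of \cite{HR} is needed. Put $p:=\lim p_n$, and $\ell:=\lim\ell_n$ when this limit exists. The probability of joining server $n$ is $q_n:=p_{n-1}-p_n$, so the utilization of that server is $\lambda q_n/\mu_n$. The expected delay and the load on the servers beyond $n$ are
\[
\E S:=\sum_{n\geq1}\frac{q_n}{\mu_n},\qquad \rho_n:=\frac{\lambda p_n}{r_n}.
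\]
When $p=0$ the delay has the distribution $\P(S>t)=\sum_nq_ne^{-\mu_nt}$. We denote by $\pi_n$ the stationary probability that an arrival finds server $n$ busy.

Let $f(t):=t/(1+t)$ and $G_n:=L_n/(1-L_n)$, so that $L_n=f(G_n)$. Then \eqref{eq:L} becomes
\begin{equation}\label{eq:G}
G_n(s)=L_{n-1}(s+\mu_n)\big(1+G_{n-1}(s)\big).
\end{equation}

\begin{remark*}
We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants. The letters $c,C$ denote positive constants that may change from line to line.
\end{remark*}

\begin{lemma}\label{lem:basic}
For every allocation the following hold.
\begin{enumerate}[label=\alph*.]
\item $G_n(s)$ decreases in $s>0$. Both $G_n(s)$ and $p_n$ are continuous and non-decreasing in $\lambda$.
\item $G_0(s)\asymp1/s$ and $-G_0'(s)\asymp1/s^2$ on $(0,\mu]$, locally uniformly in $\lambda$.
\item $\ell_{n+1}\geq\exp(-\mu_{n+1}/(\lambda p_n))$. If $p=0$, then $\rho_n<1$ for all $n\geq0$.
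\item $\pi_n=q_nG_0(\mu_n)$. Hence $\E S<\infty$ if and only if $\sum_n\pi_n<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part a follows from \eqref{eq:G} by induction. Part b follows from $1-L_0(s)\sim s/\lambda$ and $-L_0'(s)\to1/\lambda$ as $s\downarrow0$. The inequality in c is Jensen's inequality together with \eqref{eq:p}. It gives $\lambda q_i<\mu_i$, and summing over $i>n$ gives $\lambda(p_n-p)<r_n$. For d, server $n$ is busy just after an arrival with probability $\pi_n+q_n$, so $\pi_n=(\pi_n+q_n)L_0(\mu_n)$. The equivalence then follows from b.
\end{proof}

\section{System stability}\label{sec:stability}

We first connect the blocking probabilities with the behaviour of the infinite system.

\begin{lemma}\label{lem:chain}
For every allocation, $N_k/k\to p$ almost surely, and
\begin{equation}\label{eq:EN}
pk\leq\E N_k\leq\sum_{i\leq n}\pi_i+p_nk,\qquad n,k\geq0.
\end{equation}
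The system is transient if $p>0$, and positive recurrent if $\E S<\infty$.
\end{lemma}
\begin{proof}
Give server $i$ a Poisson clock of rate $\mu_i$ whose rings empty it. Let $O_k$ be the number of the first $k$ customers who pass the first $n$ servers. By ergodicity of the finite system, $O_k/k\to p_n$. We have $N_k\leq n+O_k$. Also, $O_k-N_k$ is at most the number of rings of clocks with index above $n$, which is $(r_n/\lambda+o(1))k$. Letting $n\to\infty$ gives $N_k/k\to p$, and hence transience when $p>0$.

The stationary laws of the finite systems are consistent. They define an invariant law on $\{0,1\}^{\mathbb N}$, where an arrival that finds no idle server is discarded. If $\sum\pi_n<\infty$, this law is carried by finite configurations, which proves positive recurrence.

Arrivals and clock rings preserve the coordinatewise order. So the system that starts empty stays below the stationary one. In it, server $i$ is found busy with probability at most $\pi_i$, and each arrival passes the first $n$ servers with probability at most $p_n$. This is the upper bound in \eqref{eq:EN}. The mean number of departures between two arrivals is at most its stationary value $\sum q_n=1-p$, which gives the lower bound.
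\end{proof}

The next lemma bounds $G_n$ from above. Define
\[
\beta_0:=0,\qquad \beta_n:=\ell_n(1+\beta_{n-1}).
\]

\begin{lemma}\label{lem:upper}
For every allocation,
\begin{equation}\label{eq:upper}
G_n(s)\leq\beta_n+p_nG_0(s),\qquad \beta_{n+1}\leq\beta_n+\pi_{n+1}.
\end{equation}
If $\E S<\infty$, then $\ell$ exists, $\ell<1$, $\beta_n\to\ell/(1-\ell)$ and $p=0$.
\end{lemma}
\begin{proof}
By \eqref{eq:G}, $G_n(s)\leq\ell_n(1+G_{n-1}(s))$, and the first inequality follows by induction. Put $s=\mu_{n+1}$ in it and multiply by $1-\ell_{n+1}$. By Lemma \ref{lem:basic}d,
\[
\ell_{n+1}\leq(1-\ell_{n+1})\beta_n+\pi_{n+1}.
\]
Adding $\ell_{n+1}\beta_n$ gives the second inequality. If $\E S<\infty$, then $\beta_n-\sum_{i\leq n}\pi_i$ is non-increasing and bounded below. So $\beta_n$ has a finite limit $\beta$, and $\ell_n=\beta_n/(1+\beta_{n-1})\to f(\beta)<1$.
\end{proof}

Let $\Lambda:=\{\lambda>0:\E S<\infty\}$. When $p=0$, summation by parts gives
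\[
\E S=\frac1{\mu_1}+\sum_{n\geq1}p_n\left(\frac1{\mu_{n+1}}-\frac1{\mu_n}\right).
\]
By Lemmas \ref{lem:basic} and \ref{lem:upper}, it follows that $\lambda\in\Lambda$ implies $(0,\lambda]\subseteq\Lambda$ and $\lambda<\mu$, and that $\E S$ is non-decreasing on $\Lambda$.

\begin{lemma}\label{lem:open}
Suppose that $\mu_{n+1}/\mu_n\to\gamma\in(0,1]$. Then $\Lambda$ is non-empty, and each $\lambda\in\Lambda$ with $\ell<\gamma$ is an interior point of $\Lambda$.
\end{lemma}
\begin{proof}
Let $0<\theta<\gamma$. We claim that $\E S<\infty$ whenever, for some $n$,
\begin{equation}\label{eq:test}
\beta_n+p_n\sum_{j\geq0}\theta^jG_0(\mu_{n+j+1})<\frac{\theta}{1-\theta}.
\end{equation}
Suppose that $\ell_{n+1},\ldots,\ell_{n+k}\leq\theta$ for some $k\geq0$. For $0\leq j\leq k$ we then have $p_{n+j}\leq p_n\theta^j$ and $\pi_{n+j+1}\leq p_n\theta^jG_0(\mu_{n+j+1})$. By \eqref{eq:upper}, $G_{n+k}(\mu_{n+k+1})$ is at most the left side of \eqref{eq:test}, so $\ell_{n+k+1}\leq\theta$. By induction these bounds hold for all $j$, and $\sum\pi_j<\infty$. This proves the claim.

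The series in \eqref{eq:test} converges locally uniformly in $\lambda$, by Lemma \ref{lem:basic}b. Hence \eqref{eq:test} is an open condition on $\lambda$. For $n=0$ its left side tends to zero as $\lambda\downarrow0$, by dominated convergence, so $\Lambda\neq\emptyset$.

Now let $\lambda\in\Lambda$ and $\ell<\theta<\gamma$. Then $p_n=O(\theta^n)$, so the second term in \eqref{eq:test} is at most $C\sum_{j\geq n}\theta^j/\mu_{j+1}$, which tends to zero. The first term tends to $\ell/(1-\ell)$. Thus \eqref{eq:test} holds for large $n$.
\end{proof}

For a bound in the other direction we use
\[
b_n:=G_n(r_n).
\]
The sequence $f(b_n)$ and its monotonicity appear in \cite[Section 5]{HR}. What we add is a lower bound on the increments.

\begin{lemma}\label{lem:lower}
The sequence $b_n$ is positive and non-decreasing, and $\ell_{n+1}\geq f(b_n)$. If $\mu_{n+1}/\mu_n\to\gamma<1$, then for each $\lambda$ there is $c>0$ such that $b_{n+1}-b_n\geq c\rho_n$ for all $n$.
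\end{lemma}
\begin{proof}
Since $\mu_{n+1}\leq r_n$, we have $\ell_{n+1}\geq f(b_n)$. Since $r_{n+1}+\mu_{n+1}=r_n$, equation \eqref{eq:G} gives
\begin{equation}\label{eq:b}
b_{n+1}-b_n=f(b_n)\big(G_n(r_{n+1})-G_n(r_n)\big)\geq0.
\end{equation}
For $0<s<t$, equation \eqref{eq:G} also gives
\[
G_i(s)-G_i(t)\geq L_{i-1}(t+\mu_i)\big(G_{i-1}(s)-G_{i-1}(t)\big).
\]
By Jensen's inequality, $L_{i-1}(t+\mu_i)\geq\ell_i^{1+t/\mu_i}\geq\ell_if(b_0)^{t/\mu_i}$.

If $\gamma<\theta<1$, then $\mu_j/\mu_i\leq C\theta^{j-i}$ for $j\geq i$. So $\sum_{i\leq n}r_n/\mu_i$ and $r_n/\mu_{n+1}$ are bounded. Take $s=r_{n+1}$, $t=r_n$ and iterate over $i\leq n$. With Lemma \ref{lem:basic}b we obtain
\[
G_n(r_{n+1})-G_n(r_n)\geq cp_n\big(G_0(r_{n+1})-G_0(r_n)\big)\geq cp_n\frac{\mu_{n+1}}{r_n^2}\geq c\rho_n.
\]
Substituting in \eqref{eq:b} completes the proof.
\end{proof}

\begin{theorem}\label{thm:stability}
Suppose that $\mu_{n+1}/\mu_n\to\gamma\in[0,1]$.
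\begin{enumerate}[label=\alph*.]
\item If $\gamma=0$, then $p>0$ and the system is transient for every $\lambda>0$.
\item If $0<\gamma<1$, there is $\lambda_c\in(0,\mu)$ with the following properties. For $\lambda\leq\lambda_c$ the system is positive recurrent, $\ell\leq\gamma$, $\sum\rho_n<\infty$ and
\[
\E S(\lambda)\leq\E S(\lambda_c)<\infty.
\]
At $\lambda_c$ we have $\ell=\gamma$. For $\lambda>\lambda_c$ the system is transient, $p>0$ and $\ell=1$.
\item If $\gamma=1$, then $\Lambda=(0,\lambda_c)$ for some $\lambda_c\in(0,\mu]$, and $\E S\to\infty$ as $\lambda\uparrow\lambda_c$.
\end{enumerate}
In all three cases, $\E S<\infty$ if and only if $\ell_n$ converges to a limit smaller than one.
\end{theorem}
\begin{proof}
Let $\gamma<1$. We show that
\begin{equation}\label{eq:cycle}
p=0\ \Rightarrow\ f(b_n)\leq\gamma\text{ for all }n\ \Rightarrow\ \sum_n\rho_n<\infty\ \Rightarrow\ \E S<\infty\ \Rightarrow\ p=0.
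\end{equation}
We have $r_{n+1}/r_n\to\gamma$ and
\[
\frac{\rho_{n+1}}{\rho_n}=\ell_{n+1}\frac{r_n}{r_{n+1}}\geq f(b_n)\frac{r_n}{r_{n+1}}.
\]
So if $f(b_n)>\gamma$ for one $n$, then $\rho_n\to\infty$, and $p>0$ by Lemma \ref{lem:basic}c. This is the first implication. The second is Lemma \ref{lem:lower}, since $b_n$ is then bounded. The third follows from $\lambda q_{n+1}/\mu_{n+1}\leq C\rho_n$, and the fourth is Lemma \ref{lem:upper}.

Since $b_0>0$, part a follows from \eqref{eq:cycle} and Lemma \ref{lem:chain}. For part b, the second condition in \eqref{eq:cycle} shows that $\Lambda$ is closed in $(0,\infty)$. It is non-empty by Lemma \ref{lem:open}, so $\Lambda=(0,\lambda_c]$ with $\lambda_c<\mu$. On $\Lambda$ the sequence $\rho_n$ is bounded, so $\ell\leq\gamma$. Lemma \ref{lem:open} forces equality at $\lambda_c$. Outside $\Lambda$ we have $p>0$, and therefore $\ell_n=p_n/p_{n-1}\to1$. The recurrence statements follow from Lemma \ref{lem:chain}.

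If $\gamma=1$, then $\Lambda$ is non-empty and open by Lemmas \ref{lem:upper} and \ref{lem:open}. Thus $\E S(\lambda_c)=\infty$, and Fatou's lemma gives part c. In this case $1/\mu_n$ grows subexponentially, so $\ell<1$ implies $\E S<\infty$. The converse is Lemma \ref{lem:upper}.
\end{proof}

\begin{remark}
The last statement of the theorem proves the conjecture in \cite[Remark 1]{HR} for allocations whose ratios converge. The null recurrence suggested in the same remark does not occur: for a geometric tail and $\lambda=\lambda_c$ we have $\mu_n\asymp\ell^n$, and the system is positive recurrent. This case also shows that the condition $\sum\ell^n/\mu_n<\infty$ of \cite[Section 3]{HR} is not necessary for finite delay. The reason is that $p_n/\ell^n\to0$ at $\lambda_c$.
\end{remark}

\begin{remark}
In \cite[Section 4]{HR} the arrival rate is fixed and $\mu_n=\alpha(1-\alpha)^{n-1}$. By Theorem \ref{thm:stability}, $\ell(\alpha)$ never lies in $(1-\alpha,1)$. Hence it is discontinuous at every $\alpha\in(0,1)$ on the boundary of the stable set. Deducing a jump from a forbidden interval is familiar from long-range percolation \cite{AN}.
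\end{remark}

\section{Geometric service-rate tails}\label{sec:geometric}

In this section and the next we assume that, for some $M\geq0$ and $\gamma\in(0,1)$,
\begin{equation}\label{eq:assume}
\mu_{n+1}=\gamma\mu_n\quad\text{for all }n>M,\qquad \E T^3<\infty.
\end{equation}
The allocations produced by the approximation method of \cite[Section 5]{HR} have this form. For $n\geq M$ we have $r_{n+1}=\gamma r_n$ and $\mu_{n+1}=(1-\gamma)r_n$. By \eqref{eq:G}, the functions $g_n(t):=G_n(r_nt)$ therefore satisfy $g_{n+1}=Rg_n$, where
\begin{equation}\label{eq:R}
Rg(t):=\big(1+g(\gamma t)\big)f\big(g(w(t))\big),\qquad w(t):=\gamma t+1-\gamma.
\end{equation}
The map $R$ depends only on $\gamma$, and it fixes every constant other than $-1$. Theorem \ref{thm:stability} singles out the constant $b_*:=\gamma/(1-\gamma)$.

\subsection{The rescaled recursion}

Let $\Omega\subset\mathbb C$ be the interior of the convex hull of $0$ and the disc $|t-1|\leq1/2$. Then $\gamma\Omega\subset\Omega$ and $w(\overline\Omega)\subset\Omega$. Fix a compact neighbourhood $U$ of $\overline\Omega$ with $w(U)\subset\Omega$. Let $B$ be the Banach algebra of holomorphic functions on $\Omega$ with bounded derivative, with norm $\|h\|=\sup|h|+\sup|h'|$. Its elements extend continuously to $\overline\Omega$. We identify the function $g(t)=a/t+h(t)$ with the pair $(a,h)\in\mathbb C\times B$.

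\begin{lemma}\label{lem:analytic}
The map $R$ is holomorphic on an open subset of $\mathbb C\times B$ that contains $(0,b_*)$ and all $g_n$, $n\geq M$. We have $g_n=(\rho_n,h_n)$ with $h_n\in B$. For each $n\geq M$, this pair extends holomorphically in $\lambda$ to a complex neighbourhood of $\lambda_c$.
\end{lemma}
\begin{proof}
Consider the open set where $1+g$ has no zero on $w(U)$, and put $F:=f\circ g\circ w$. Then $R(a,h)=(a^+,h^+)$, where
\begin{equation}\label{eq:ah}
a^+=\frac a\gamma F(0),\qquad h^+(t)=\frac a\gamma\,\frac{F(t)-F(0)}t+\big(1+h(\gamma t)\big)F(t).
\end{equation}
The function $F$ depends holomorphically on $(a,h)$ in the supremum norm on $U$. By Cauchy's estimates, that norm controls the $B$-norms of $F$ and of $(F(t)-F(0))/t$. So $R$ is holomorphic. Note that $1+G_n=1/(1-L_n)$ has no zero in the open right half-plane.

Let $\Phi(s)=\E e^{-sT}$. Since $\E T^3<\infty$, the function
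\[
\frac{1-\Phi(s)}s=\E\Big[T\int_0^1e^{-sTu}\,du\Big]
\]
has two bounded derivatives in the right half-plane. It equals $1$ at zero, and it is bounded away from zero on bounded parts of the sector $|\arg s|\leq\pi/3$. On such sets $s\Phi(s)/(1-\Phi(s))$ therefore has two bounded derivatives, and $\Phi(s)/(1-\Phi(s))-1/s$ is bounded with bounded derivative.

It follows that $t\mapsto G_0(r_Mt)$ is a bounded family in $\mathbb C\times B$ for complex $\lambda$ near any positive number. It is pointwise holomorphic in $\lambda$, and hence holomorphic in norm by Cauchy's formula. We pass to $G_M(r_Mt)$ by applying \eqref{eq:G} $M$ times. The multipliers $L_{n-1}(\mu_n+r_Mt)$ are jointly holomorphic for $\lambda$ near a positive number and $t$ near $\overline\Omega$, because the denominator in \eqref{eq:L} equals $(1-L_{n-1}(s))/(1-L_n(s))\neq0$. As in \eqref{eq:ah}, multiplication by them acts holomorphically on $\mathbb C\times B$. For $n>M$ we apply $R$. Finally, the coefficient of $1/t$ in $g_n$ is $\rho_n$ by \eqref{eq:p}.
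\end{proof}

By \eqref{eq:ah}, the derivative of $R$ at $(0,b_*)$ is
\begin{equation}\label{eq:DR}
(a,h)\mapsto\Big(a,\ \mathcal Ph+\frac{(1-\gamma)a}{w}\Big),\qquad \mathcal Ph(t):=\gamma h(\gamma t)+(1-\gamma)h(w(t)).
\end{equation}
Let $\xi_0,\xi_1,\ldots$ be independent, with $\P(\xi_k=1)=1-\gamma$ and $\P(\xi_k=0)=\gamma$. The Markov operator $\mathcal P$ has the invariant functional
\[
\nu(h):=\E\,h\Big((1-\gamma)\sum_{k\geq0}\gamma^k\xi_k\Big).
\]
On $B_0:=\ker\nu$ we use the equivalent norm $|z|:=\sup|z'|$, for which $|\mathcal Pz|\leq\gamma|z|$. Define
\begin{equation}\label{eq:Gamma}
\kappa:=\nu\Big(\frac{1-\gamma}w\Big)=\E\,\frac1{1+\sum_{k\geq1}\gamma^k\xi_k},\qquad
\sigma:=\frac{(1-\gamma)^2}\gamma,\qquad \Gamma:=\frac1{\sigma\kappa}.
\end{equation}
Since $\mathcal P$ is a contraction on $B_0$, there is a unique $\psi\in B_0$ with $\psi-\mathcal P\psi=(1-\gamma)/w-\kappa$. We introduce affine coordinates $(x,y,z)\in\mathbb C\times\mathbb C\times B_0$ by
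\begin{equation}\label{eq:coord}
a=\Gamma y,\qquad h=b_*+\frac x\sigma+a\psi+z,
\end{equation}
and put
\[
H:=y-\frac{x^2}2,\qquad m:=|x|+|y|^{1/2}+|z|^{1/2}.
\]
A superscript $+$ denotes the value after one application of $R$, and a subscript $n$ denotes the value at $g_n$. For real $\lambda$, the number $x_n$ is real and $y_n=\rho_n/\Gamma>0$.

\begin{lemma}\label{lem:normal}
Near the origin,
\begin{align}
|x^+-x-y|+|z^+-\mathcal Pz|&\leq Cm(|y|+|z|),\label{eq:xz}\\
y^+&=y\big(1+x+O(m^2)\big),\label{eq:y}\\
|H^+-H|&\leq Cm^2(|y|+|z|).\label{eq:H}
\end{align}
Moreover, there are real constants $c_1,c_2,c_3$ such that
\begin{equation}\label{eq:fine}
\begin{split}
x^+-x&=y+c_1xy+O(m|z|+m^4),\\
H^+-H&=c_2x^2y+c_3y^2+O(m^2|z|+m^5).
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:DR} and the choice of $\psi$, the linear part of $R$ is $(x,y,z)\mapsto(x+y,y,\mathcal Pz)$. The points $(x,0,0)$ are constant functions and so are fixed. Hence the non-linear part vanishes when $y=0$ and $z=0$, and its Taylor series contains no pure power of $x$. This gives \eqref{eq:xz} and the first line of \eqref{eq:fine}.

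By \eqref{eq:ah}, $y^+=yF(0)/\gamma$. At $(x,0,0)$ we have $F(0)/\gamma=f(b_*+x/\sigma)/\gamma=1+x+O(x^2)$. Therefore
\[
y^+=y\big(1+x+c'x^2+c''y+O(|z|+m^3)\big)
\]
for real constants $c',c''$, which gives \eqref{eq:y}. In the identity
\[
H^+-H=(y^+-y)-x(x^+-x)-\tfrac12(x^+-x)^2
\]
the terms $xy$ cancel. The remaining two estimates follow.
\end{proof}

We record two consequences. First, if $x$ is real, $y>0$, $|z|\leq y$ and $m$ is small, then
\begin{equation}\label{eq:cone}
|z^+|\leq y^+,\qquad \tfrac12y\leq x^+-x\leq2y,\qquad m^+\leq2m.
\end{equation}
Second, let $\Psi$ be holomorphic near the origin with $|\Psi|\leq Cm^k$. Cauchy's estimate on the set $|x|\leq2s$, $|y|,|z|\leq2s^2$ shows that, between any two points with $m\leq s$ and $s$ small,
\begin{equation}\label{eq:cauchy}
|\Delta\Psi|\leq Cs^{k-2}\big(s|\Delta x|+|\Delta y|+|\Delta z|\big).
\end{equation}

\subsection{The critical orbit}

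\begin{proposition}\label{prop:critical}
At $\lambda=\lambda_c$,
\[
x_n\sim-\frac2n,\qquad y_n\sim\frac2{n^2},\qquad |z_n|=o(y_n),\qquad H_n=O(n^{-3}).
\]
\end{proposition}
\begin{proof}
We first show that the orbit tends to the origin. By Theorem \ref{thm:stability} and Lemma \ref{lem:upper}, $\rho_n\to0$, $\ell_n\to\gamma$ and $\beta_n\to b_*$. For $0<t\leq1-\gamma$,
\[
\frac{\ell_{n+1}}{1-\ell_{n+1}}=g_n(1-\gamma)\leq g_n(t)\leq\beta_n+\frac{C\rho_n}t.
\]
So $L_n(r_nt)\to\gamma$ on this interval. These functions are holomorphic and bounded by one on the right half-plane, and by Vitali's theorem they converge locally uniformly there. Thus $F_n(t)=L_n(r_nw(t))$ tends to $\gamma$ uniformly on $U$. Since $(1+b_*)\gamma=b_*$, equation \eqref{eq:ah} gives
\[
\|h_{n+1}-b_*\|\leq(\gamma+o(1))\|h_n-b_*\|+o(1).
\]
Hence $m_n\to0$.

By \eqref{eq:y}, $y_{n+1}/y_n\to1$. By \eqref{eq:xz},
\[
\frac{|z_{n+1}|}{y_{n+1}}\leq(\gamma+o(1))\frac{|z_n|}{y_n}+o(1),
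\]
so $|z_n|=o(y_n)$ and $x_{n+1}-x_n\sim y_n$. It follows that $x_n$ eventually increases to zero and that $-x_n\sim\sum_{k\geq n}y_k$. As $y_{n+1}/y_n\to1$, this implies $y_n=o(|x_n|)$. Now \eqref{eq:H} gives
\[
|H_n|\leq C\sum_{k\geq n}y_k(x_k^2+y_k)=o(x_n^2).
\]
Thus $y_n\sim x_n^2/2$ and $1/x_{n+1}-1/x_n\to-1/2$. This yields the asymptotics of $x_n$ and $y_n$. The last sum is then $O(n^{-3})$.
\end{proof}

The next proposition shows that changing the arrival rate by $\eps$ changes the nearly conserved quantity $H$ by a positive multiple of $\eps$. We write $\Delta$ for the value at $\lambda_c+\eps$ minus the value at $\lambda_c$, and a dot for the derivative in $\lambda$ at $\lambda_c$.

\begin{proposition}\label{prop:transversal}
There are constants $J>0$, $\eta_0>0$ and $n_0$ such that, for $n\geq n_0$ and $|\eps|\leq\eta_0/n^2$,
\begin{equation}\label{eq:trans}
\frac{|\Delta x_n|}n+|\Delta y_n|+|\Delta z_n|\leq C|\eps|,\qquad \Delta H_n=J\eps+O\Big(\frac{|\eps|}n\Big).
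\end{equation}
In the same range $|\Delta x_n|\leq1/n$ and $m_n\leq10/n$. Moreover, $\dot y_n\to J/3$.
\end{proposition}
\begin{proof}
We allow $\eps$ to be complex.

\textbf{Step 1: bounds on the differences.} Let
\[
W_n:=\max\{|\Delta H_n|,\ |\Delta x_n|/n,\ |\Delta z_n|\},
\]
and let $\bar x_n$ be the average of the two values of $x_n$. Then $\Delta y_n=\Delta H_n+\bar x_n\Delta x_n$. Suppose that $n$ is large and $W_n\leq n^{-2}$. Proposition \ref{prop:critical} then gives $|1+\bar x_n|\leq1-1/n$, $|\Delta y_n|\leq4W_n$, and $m_n\leq10/n$ on both orbits. Applying \eqref{eq:cauchy} to the remainders in \eqref{eq:xz} and \eqref{eq:H}, we get
\begin{equation}\label{eq:diff}
\begin{split}
\Delta H_{n+1}&=\Delta H_n+O(W_n/n^2),\\
\Delta x_{n+1}&=(1+\bar x_n)\Delta x_n+\Delta H_n+O(W_n/n),\\
|\Delta z_{n+1}|&\leq\gamma|\Delta z_n|+O(W_n/n).
\end{split}
\end{equation}
In particular $|\Delta x_{n+1}|\leq(n+C/n)W_n$. Hence $W_{n+1}\leq(1+C/n^2)W_n$ for all $n$ from some $n_0$ on, provided that $W_n\leq n^{-2}$.

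By Lemma \ref{lem:analytic}, $W_{n_0}=O(|\eps|)$, and $\prod(1+C/n^2)$ converges. By induction, if $\eta_0$ is small then $W_n\leq C|\eps|\leq n^{-2}$ whenever $|\eps|\leq\eta_0/n^2$. On this disc the orbit is defined and holomorphic up to time $n+1$.

\textbf{Step 2: the expansion of $\Delta H_n$.} The function $(\Delta H_{k+1}-\Delta H_k)/\eps$ is holomorphic and $O(k^{-2})$ on the disc $|\eps|<\eta_0/k^2$. By the Schwarz lemma it differs from its value at zero by $O(|\eps|)$, uniformly in $k$. Summing over $n_0\leq k<n$ gives
\[
\Delta H_n/\eps=\dot H_n+O(n|\eps|)=\dot H_n+O(1/n).
\]
Also $\dot H_{k+1}-\dot H_k=O(k^{-2})$, so $\dot H_n=J+O(1/n)$ for some real $J$. This proves \eqref{eq:trans}.

\textbf{Step 3: $J>0$.} Divide \eqref{eq:diff} by $\eps$ and let $\eps\to0$. The same relations then hold for the derivatives. In them $\bar x_n$ is replaced by $x_n\sim-2/n$, and $W_n$ by the bounded sequence $V_n:=\max\{|\dot H_n|,|\dot x_n|/n,|\dot z_n|\}$.

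Consider a recursion $u_{n+1}=(1+x_n)u_n+e_n$. For every $s<2$ and large $j$ we have $\prod_{k=j}^{n-1}(1+x_k)\leq C(j/n)^s$. So $e_n=O(n^{-d-1})$ with $d<2$ implies $u_n=O(n^{-d})$, and $e_n=o(1)$ implies $u_n=o(n)$. The latter, applied to $u_n=\dot x_n-Jn/3$, gives $\dot x_n/n\to J/3$. Therefore
\[
\dot y_n=\dot H_n+x_n\dot x_n\to J/3.
\]
On the other hand, $y_n=\lambda p_n/(\Gamma r_n)$ and $p_n$ is non-decreasing in $\lambda$, so
\begin{equation}\label{eq:positive}
\dot y_n\geq\frac{y_n}{\lambda_c}\sim\frac2{\lambda_cn^2}.
\end{equation}
Thus $J\geq0$.

Suppose that $J=0$, and that $V_n=O(n^{-d})$ for some $0\leq d<2$. Summing the first relation in \eqref{eq:diff} from $n$ to infinity gives $\dot H_n=O(n^{-d-1})$. The third gives $|\dot z_n|=O(n^{-d-1})$, and the second then gives $\dot x_n=O(n^{-d})$. So $V_n=O(n^{-d-1})$. Taking $d=0$, $1$ and $3/2$ in turn, we find $\dot y_n=O(V_n)=O(n^{-5/2})$. This contradicts \eqref{eq:positive}.
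\end{proof}

\section{The transition}\label{sec:transition}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that the service rates are eventually geometric with ratio $\gamma\in(0,1)$ and that $\E T^3<\infty$. Let $\Gamma$ be given by \eqref{eq:Gamma}. The limit
\[
A^2:=\frac6\Gamma\lim_{n\to\infty}\frac{\partial\rho_n}{\partial\lambda}(\lambda_c)
\]
exists and lies in $(0,\infty)$. With $A>0$, the following hold.
\begin{enumerate}[label=\alph*.]
\item At $\lambda=\lambda_c$, as $n\to\infty$ and $t\to\infty$,
\[
\frac{\lambda_cq_n}{\mu_n}\sim\rho_n\sim\frac{2\Gamma}{n^2},\qquad
\gamma-\ell_n\sim\frac{2\gamma}n,\qquad
\P(S>t)\asymp\frac1{t\log^2t}.
\]
\item As $\lambda\uparrow\lambda_c$,
\[
\ell=\gamma\big(1-A\sqrt{\lambda_c-\lambda}\,\big)+O(\lambda_c-\lambda),\qquad
\E S(\lambda_c)-\E S(\lambda)\sim\frac{\Gamma A}{\lambda_c}\sqrt{\lambda_c-\lambda}.
\]
\item As $\lambda\downarrow\lambda_c$, the almost sure limit $p$ of $N_k/k$ satisfies
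\[
p\asymp\exp\left(-\frac{2\pi\log(1/\gamma)}{A\sqrt{\lambda-\lambda_c}}\right).
\]
Moreover, there are $C$ and $\eps_0>0$ such that
\[
pk\leq\E N_k\leq C(1+pk)\qquad\text{for all }k\geq0\text{ and }\lambda_c<\lambda<\lambda_c+\eps_0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\rho_n=\Gamma y_n$, Proposition \ref{prop:transversal} gives $A^2=2J$. For $n\geq M$ we have the identities
\begin{equation}\label{eq:identities}
\frac{\ell_{n+1}}\gamma=\frac{\rho_{n+1}}{\rho_n}=\frac{y_{n+1}}{y_n},\qquad
\frac{\lambda q_{n+1}}{\mu_{n+1}}=\frac{\rho_n-\gamma\rho_{n+1}}{1-\gamma}.
\end{equation}

\textbf{Step 1: the critical system.} The first two statements of part a follow from \eqref{eq:identities}, \eqref{eq:y} and Proposition \ref{prop:critical}. In particular $q_n\asymp\gamma^n/n^2$. Choose $n_t\asymp\log t$ with $\gamma^{n_t}t\asymp1$. In $\sum q_ne^{-\mu_nt}$, the term $n_t$ is of order $1/(t\log^2t)$. The term $n_t+j$ is at most $C(1+|j|)^2\gamma^je^{-c\gamma^j}$ times this, and these factors are summable over $j\in\mathbb Z$. This proves part a.

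\textbf{Step 2: nearly critical orbits.} Let $\eps=\lambda-\lambda_c$ be real, non-zero and small, and put
\[
\delta:=A\sqrt{|\eps|},\qquad \bar n:=\big\lfloor\sqrt{\eta_0/|\eps|}\big\rfloor\asymp\frac1\delta,\qquad v_n:=|x_n|+\delta.
\]
Thus $J|\eps|=\delta^2/2$. Take a small $\eta>0$. Then take $n_1\geq n_0$ so large that $10/n_1<\eta$, and that on the critical orbit $|z_n|<y_n$ and $|nx_n+2|<1/2$ for $n\geq n_1$. Finally, take $|\eps|$ small in terms of $\eta$ and $n_1$. Define
\[
\tau:=\inf\{n\geq n_1:m_n>\eta\}.
\]
By Proposition \ref{prop:transversal}, $\tau>\bar n$. By continuity $|z_{n_1}|\leq y_{n_1}$, so \eqref{eq:cone} applies from time $n_1$ to time $\tau$. In this range $x_n$ increases, $|z_n|\leq y_n$ and $m_n\leq2\eta$. We claim that
\begin{equation}\label{eq:parabola}
y_n=\frac{x_n^2}2+J\eps+O(v_n^3),\qquad n_1\leq n\leq\tau,
\end{equation}
with a constant that does not depend on $\eta$ or $\eps$.

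For $n\leq\bar n$, Propositions \ref{prop:critical} and \ref{prop:transversal} give $-x_n\asymp1/n$ and $H_n=J\eps+O(n^{-3})$. This is \eqref{eq:parabola}, and it shows that $-x_{\bar n}\asymp\delta$.

For $n>\bar n$ let $D_n:=\max_{\bar n\leq k\leq n}|H_k-J\eps|$. For $\bar n\leq k\leq n$, monotonicity gives $|x_k|\leq Cv_n$, and hence
\[
m_k^2\leq C(x_k^2+|H_k|)\leq C(v_n^2+D_n).
\]
Also $\sum_{k=\bar n}^{n-1}y_k\leq2(x_n-x_{\bar n})\leq Cv_n$. Summing \eqref{eq:H}, we obtain
\[
D_n\leq C\delta^3+Cv_n(v_n^2+D_n).
\]
Since $v_n\leq2\eta+\delta$ is small, $D_n\leq Cv_n^3$. This proves \eqref{eq:parabola}.

\textbf{Step 3: the stable side.} Let $\eps<0$. Suppose that $\bar n\leq n\leq\tau$ and $x_n<0$. Then $v_n=O(\delta)$, and \eqref{eq:parabola} reads
\[
0<y_n=\tfrac12(x_n^2-\delta^2)+O(\delta^3).
\]
So $x_n\leq-\delta/2$, $y_n=O(\delta^2)$ and $m_n=O(\delta)$. It follows that $n<\tau$ and $x_{n+1}<0$. By induction $\tau=\infty$, and $x_n$ increases to a limit $x_\infty$. Then $y_n\to0$, and so
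\[
x_\infty=-\delta+O(\delta^2).
\]
By \eqref{eq:identities} and \eqref{eq:y}, $\ell/\gamma=1-\delta+O(\delta^2)$.

For the delay, put $e_n:=x_{n+1}-x_n-y_n$. Summing \eqref{eq:identities} gives
\[
\lambda\E S=\sum_{n\leq n_1}\frac{\lambda q_n}{\mu_n}+\frac{\gamma\rho_{n_1}}{1-\gamma}+\Gamma\sum_{n\geq n_1}y_n,\qquad
\sum_{n\geq n_1}y_n=x_\infty-x_{n_1}-\sum_{n\geq n_1}e_n.
\]
The same formulas hold at $\lambda_c$, with $x_\infty=0$. We compare the two cases. The terms with index at most $n_1$ are analytic in $\lambda$, so they change by $O(|\eps|)$. For $n\leq\bar n$, \eqref{eq:cauchy} and \eqref{eq:trans} give $|\Delta e_n|\leq C|\eps|/n$. On both orbits, \eqref{eq:xz} gives $\sum_{n>\bar n}|e_n|\leq C\delta\sum_{n>\bar n}y_n=O(\delta^2)$. Therefore
\[
\lambda\E S(\lambda)-\lambda_c\E S(\lambda_c)=-\Gamma\delta+O\big(\delta^2\log(1/\delta)\big).
\]
Since $\E S$ is bounded on $\Lambda$, part b follows.

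\textbf{Step 4: the passage time on the unstable side.} Let $\eps>0$. If $\eta$ is small, \eqref{eq:parabola} and \eqref{eq:cone} give
\[
y_n\asymp v_n^2,\qquad m_n\asymp v_n,\qquad x_{n+1}-x_n\asymp v_n^2
\]
from time $n_1$ to time $\tau$, with constants independent of $\eta$. Each step is at least $c\delta^2$, so $\tau<\infty$. Since $v_\tau\asymp\eta$ and $x_\tau\geq x_{\bar n}\geq-C\delta$, we have $x_\tau\asymp\eta$ and $y_\tau\asymp\eta^2$. By \eqref{eq:coord}, for small $\eta$,
\begin{equation}\label{eq:exit}
b_\tau=g_\tau(1)=b_*+\frac{x_\tau}\sigma+O(\eta^2)\geq b_*+c\eta.
\end{equation}
Furthermore $|z_{n+1}|\leq\gamma|z_n|+Cv_n^3$ and $v_{n+1}/v_n=1+O(\eta)$. We fix $\eta$ so small that also $\gamma(v_n/v_{n+1})^3\leq(1+\gamma)/2$. From now on constants may depend on $\eta$ and $n_1$. Then $|z_n|=O(v_n^3)$ up to time $\tau$.

We will show that
\begin{equation}\label{eq:tau}
\tau=\frac{2\pi}\delta+O(1).
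\end{equation}
The steps of $x_n$ have size $v_n^2$, and $|x|+\delta$ changes by a bounded factor over each step. So for each fixed real $d$,
\begin{equation}\label{eq:sumrule}
\sum_{k=j}^{n-1}v_k^d\leq C\int_{x_j}^{x_n}(|x|+\delta)^{d-2}\,dx,\qquad n_1\leq j\leq n\leq\tau.
\end{equation}
In particular, the sum of $v_k^2+\delta^2/v_k$ over $n_1\leq k<\tau$ is $O(1)$.

We need one more order in \eqref{eq:parabola}. Substitute $y_n=x_n^2/2+O(\delta^2+v_n^3)$ and $|z_n|=O(v_n^3)$ in \eqref{eq:fine}. With $c_4:=c_2/2+c_3/4$, this gives
\[
H_{n+1}-H_n=c_4x_n^4+O(\delta^2v_n^2+v_n^5),\qquad
x_{n+1}^3-x_n^3=\tfrac32x_n^4+O(\delta^2v_n^2+v_n^5).
\]
So the increments of $H_n-\frac23c_4x_n^3$ are $O(\delta^2v_n^2+v_n^5)$. At time $\bar n$ this quantity equals $\delta^2/2+O(\delta^3)$. Summing forwards or backwards from $\bar n$ with \eqref{eq:sumrule}, we get
\[
H_n=\tfrac12\delta^2+\tfrac23c_4x_n^3+O(\delta^2v_n+v_n^4).
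\]
Insert this in the first line of \eqref{eq:fine}, and use $x_n^3=x_n(x_n^2+\delta^2)+O(\delta^2v_n)$. For a constant $c_5$ we obtain
\[
x_{n+1}-x_n=\frac{x_n^2+\delta^2}2\Big(1+c_5x_n+O\big(v_n^2+\delta^2/v_n\big)\Big).
\]

Let $\Theta(x):=(2/\delta)\arctan(x/\delta)$, the time coordinate of the flow $x'=(x^2+\delta^2)/2$. Its derivatives are
\[
\Theta'(x)=\frac2{x^2+\delta^2},\qquad \Theta''(x)=-\frac{4x}{(x^2+\delta^2)^2},\qquad \Theta'''(x)=O\big((|x|+\delta)^{-4}\big).
\]
Taylor's formula and \eqref{eq:y} give
\begin{align*}
\Theta(x_{n+1})-\Theta(x_n)&=1+\big(c_5-\tfrac12\big)x_n+O\big(v_n^2+\delta^2/v_n\big),\\
\log y_{n+1}-\log y_n&=x_n+O(v_n^2).
\end{align*}
Sum both relations over $n_1\leq n<\tau$. Both $y_{n_1}$ and $y_\tau$ are of order one, so the second relation gives $\sum x_n=O(1)$. The first then gives $\tau=\Theta(x_\tau)-\Theta(x_{n_1})+O(1)$. Since $x_{n_1}\leq-c$ and $x_\tau\geq c$, this is \eqref{eq:tau}.

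\textbf{Step 5: the growth rate.} By \eqref{eq:exit}, \eqref{eq:identities} and Lemma \ref{lem:lower},
\[
\frac{\rho_{n+1}}{\rho_n}\geq\frac{f(b_\tau)}\gamma\geq1+c,\qquad n\geq\tau.
\]
As $\rho_\tau\asymp1$, the sum $\sum_{n\geq\tau}1/\rho_n$ is bounded uniformly in $\eps$. Lemma \ref{lem:basic}c gives $\ell_{n+1}\geq e^{-(1-\gamma)/\rho_n}$, so
\[
p_\tau\geq p=p_\tau\prod_{n\geq\tau}\ell_{n+1}\geq cp_\tau.
\]
Hence $p\asymp p_\tau=\rho_\tau r_\tau/\lambda\asymp\gamma^\tau$. With \eqref{eq:tau}, this is the first statement of part c.

Finally, $\pi_{n+1}\leq p_nG_0(\mu_{n+1})\leq Cy_n$ for $n\geq n_1$. So
\[
\sum_{i\leq\tau}\pi_i\leq n_1+C(x_\tau-x_{n_1})\leq C.
\]
Taking $n=\tau$ in \eqref{eq:EN} completes the proof.
\end{proof}

\begin{remark}
The constant $\Gamma$ depends only on $\gamma$. The arrival distribution and the first $M$ rates affect the leading constants of Theorem \ref{thm:main} only through $\lambda_c$ and $A$. Eliminating $A$ gives a relation between the two sides of the threshold that involves $\gamma$ alone:
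\[
\lim_{\eps\downarrow0}\big(\gamma-\ell(\lambda_c-\eps)\big)\log\frac1{p(\lambda_c+\eps)}=2\pi\gamma\log\frac1\gamma.
\]
\end{remark}

\section{Discussion}\label{sec:discussion}

For a geometric allocation, the expected delay and the mean population are poor indicators of overload. Both are bounded on the stability region. Under the assumptions of Theorem \ref{thm:main}, the mean population of a slightly overloaded system also stays bounded for about $1/p$ arrivals, and $1/p$ grows faster than every power of $1/(\lambda-\lambda_c)$. The critical load shows instead in the tail of the delay, which at $\lambda_c$ has a finite mean but no finite moment of higher order.

The proofs also give tests for stability that need no simulation. A single $n$ with $f(b_n)>\gamma$ proves that $\lambda>\lambda_c$, and a single instance of \eqref{eq:test} proves that $\lambda<\lambda_c$. Under \eqref{eq:assume}, one of the two tests succeeds for every $\lambda\neq\lambda_c$. Indeed, Theorem \ref{thm:main}b and monotonicity in $\lambda$ give $\ell<\gamma$ below the threshold.

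Some questions remain. We have no closed form for $\lambda_c$ or $A$. When $\mu_{n+1}/\mu_n\to1$, Theorem \ref{thm:stability} shows that the delay diverges at the boundary, but it does not give the rate or classify recurrence there. The third moment of $T$ is used only in Lemma \ref{lem:analytic}, and we do not know whether very heavy-tailed inter-arrival times change the singularity.

\end{document}
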